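\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Keys}{\mathcal{K}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\MM}{\mathfrak{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\UC}{\mathsf{UC}_n}
\newcommand{\ferm}{f_{\mathsf{ERM}}}
\newcommand{\umax}{u^*_{\max}}
\newcommand{\pa}{\mathsf{a}}
\newcommand{\pb}{\mathsf{b}}
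\newcommand{\pc}{\mathsf{c}}
\newcommand{\pd}{\mathsf{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Instance-adaptive learning with unknown utilities\\ from near-linearly many comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that cannot avoid all mistakes needs to know which ones are expensive. Bhatia, Bartlett, Dragan and Steinhardt proposed to find this out from $k$-comparisons, in which an expert ranks two sets of decisions on $k$ instances. On a sample of size $n$, their algorithm makes $O(n\log k)$ queries, and its excess risk is a uniform convergence term plus $O(1/k)$. They obtained an instance-optimal bound from $O(n^k)$ queries and asked whether fewer suffice.

We replace the $O(1/k)$ term by the local minimax risk of the instance. This benchmark allows unlimited queries of the same order $k$, but does not trust an answer when the two average utilities are within a tolerance $\tau$. Our algorithm makes $\tilde O(n+\tau^{-2})$ queries, so a tolerance at the statistical scale $n^{-1/2}$ has near-linear cost. A plug-in estimator built on the same queries always satisfies the earlier bound. It improves $O(1/k)$ to $o(1/k)$ for every fixed distribution and utility, and it is consistent at a fixed order $k$ whenever the law of the utility gap is not singular.

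The tolerance cannot be removed. For every fixed $k\ge4$, exact instance-optimality has query complexity $\Theta(n^{\lceil k/2\rceil})$. With fewer queries, a learner has excess risk bounded away from zero on an instance whose local minimax risk is zero.
\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose that a hospital must choose a triage rule from a class of simple rules. Every rule in the class mishandles some patients, so the choice depends on how much harm each error does. A record of correct decisions does not contain this information, and a clinician may be unable to put numbers on it. The clinician may still be able to say which of two ways of treating a small group of patients is better overall.

Bhatia, Bartlett, Dragan and Steinhardt~\cite{BBDS21} formalized such problems as \emph{agnostic learning with unknown utilities}. Decision $y$ in context $x$ has an arbitrary unknown utility $u^*(x,y)\in[0,1]$. The learner sees $n$ sampled contexts and may compare the total utilities of two decision vectors on any $k$ of them. The main theorem of~\cite{BBDS21} concerns their Comptron algorithm for binary decisions. With $O(n\log k)$ queries, it has excess risk at most
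\begin{equation}\label{eq:old}
\text{(uniform convergence term)}+O(1/k)\cdot\text{(fraction of mistakes of the best rule on the sample)}.
\end{equation}
They show that $1/k$ is the right rate in the worst case, and also that Comptron can be far from optimal on a given instance. Their instance-optimal estimator asks all $O(n^k)$ possible queries, and they leave open whether this number can be reduced~\cite[Section~5]{BBDS21}.

Comptron measures each utility gap against the largest gap only. A sample usually offers much finer units of measurement, namely the sums and differences of the other gaps. The difficulty is to find the useful combinations without trying all of them. The closest available tool is the point-location algorithm of Kane, Lovett and Moran~\cite{KLM19}, which recovers all comparisons of order $k$ from $\tilde O(kn)$ comparisons of order $2k$. However, the order measures what the expert is able to answer, and half the order can be far less informative on a given instance (Appendix~\ref{app:related}). We therefore give the learner and the benchmark the same order.

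\paragraph{Our Contributions.}
We strengthen~\eqref{eq:old} to an instance-dependent bound, valid for any finite decision set, with a near-linear number of queries. The bound is the local minimax risk up to a tolerance $\tau$ in the expert's answers. We show that the $1/k$ term can be beaten asymptotically on every fixed instance, and that it disappears at a finite order when the gap distribution has an absolutely continuous part. We also determine the query complexity of instance-optimality without a tolerance. Together these results answer the question of~\cite{BBDS21}.

\paragraph{Paper Organization.}
Section~\ref{sec:prob} defines the model and the local benchmarks, and Section~\ref{sec:results} summarizes the results. Section~\ref{sec:upper} gives the algorithm and its risk bounds. Section~\ref{sec:exact} treats exact instance-optimality. Related work and the proofs of auxiliary statements are in the appendices.

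\section{Problem formulation}\label{sec:prob}

Let $\X$ be a context space, $\Y$ a finite decision set and $\F$ a class of functions $\X\to\Y$. We treat $|\Y|$ as a constant. For a distribution $\D$ on $\X$ and a utility $u^*:\X\times\Y\to[0,1]$, put $U(f;u^*)=\E_{x\sim\D}[u^*(x,f(x))]$. Let $S=(x_1,\dots,x_n)$ be the sample, and let $\hat U_n(f;u)=\frac1n\sum_iu(x_i,f(x_i))$. The excess risk and its empirical counterpart are
\[
\err(f,\F;u^*)=\sup_{f'\in\F}U(f';u^*)-U(f;u^*),\qquad
\reg(f;u)=\max_{f'\in\F}\hat U_n(f';u)-\hat U_n(f;u).
\]
Both extend to distributions $p\in\Delta_\F$ by taking expectations. With $\UC=\sup_{f\in\F}|U(f;u^*)-\hat U_n(f;u^*)|$, we have
\begin{equation}\label{eq:uc}
\err(p,\F;u^*)\le2\,\UC+\reg(p;u^*).
\end{equation}
Fix a maximizer $\ferm$ of $\hat U_n(\cdot\,;u^*)$. Let $e_n$ be the fraction of indices $i$ at which $\ferm(x_i)$ fails to maximize $u^*(x_i,\cdot)$.

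Queries and empirical quantities involve only sampled contexts. In dealing with them we identify functions with their restrictions to the sample. Then $\F$ is finite, and the set $\U$ of all $[0,1]$-valued utilities is a cube of dimension at most $n|\Y|$.

\paragraph{Comparison Oracle.}
We view a query as a linear form in $u$. Let $\Q_1$ be the set of forms $u\mapsto u(x_i,y)-u(x_i,y')$, and let $\Q_j$ be the set of sums of $j$ members of $\Q_1$, with repetition allowed. We call these the forms of \emph{order} $j$. Note that $0\in\Q_j=-\Q_j\subseteq\Q_{j+1}$. Given $q\in\Q_k$, the oracle $\Or_k$ of~\cite{BBDS21} returns $\ind[q(u^*)\ge0]$. Asking both $q$ and $-q$ reveals whether $q(u^*)$ is negative, zero or positive.

Write $u_{\max}=\max_{a\in\Q_1}a(u)$ for the largest gap. If $\umax=0$, then queries of order one reveal this and every rule has zero regret. We therefore assume $\umax>0$ and define the normalized utility
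\[
v(x,y)=\frac{u^*(x,y)-\min_{y'}u^*(x,y')}{\umax}.
\]
It satisfies $v\in\U$, $v_{\max}=1$, $q(u^*)=\umax\,q(v)$ and $\reg(p;u^*)=\umax\,\reg(p;v)$.

\paragraph{Local Benchmarks.}
For a tolerance $\tau\ge0$, consider the neighborhood of $u^*$ given by
\[
\U_{k,\tau}=\bigl\{u\in\U:\ q(u)\ge-k\tau\ \text{ for every }q\in\Q_k\text{ with }q(u^*)\ge0\bigr\}.
\]
The \emph{local minimax risk} and the \emph{local radius} are
\begin{align*}
\MM_{k,\tau}&=\min_{p\in\Delta_\F}\ \max_{u\in\U_{k,\tau}}\reg(p;u),\\
\omega_{k,\tau}&=\max\bigl\{|a(u)-a(v)|:\ a\in\Q_1,\ u\in\U_{k,\tau},\ u_{\max}=1\bigr\}.
\end{align*}
Both depend on $S$ and $u^*$. The radius does not depend on $\F$.

To interpret them, suppose that the expert may answer arbitrarily when the two options differ by at most $\tau$ in average utility over the $k$ instances. The complete list of answers for $u^*$ is then a legitimate list for every $u\in\U_{k,\tau}$. Hence, however many queries a learner makes on $S$, its regret is at least $\MM_{k,\tau}$ for some $u\in\U_{k,\tau}$. Likewise, it cannot guarantee estimates of the normalized gaps with error below $\omega_{k,\tau}/2$.

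The set $\U_{k,0}$ is the closure of the set of utilities that give exactly the same answers as $u^*$. Indeed, if $u\in\U_{k,0}$, then $(1-t)u+tu^*$ gives those answers for all $t\in(0,1]$. Thus $\MM_{k,0}$ is the value attained by the $O(n^k)$-query estimator of~\cite[Section~5]{BBDS21}. By compactness, $\MM_{k,\tau}\downarrow\MM_{k,0}$ as $\tau\downarrow0$.

\paragraph{Problem Statement.}
We ask how many calls to $\Or_k$ are needed to replace the worst-case term in~\eqref{eq:old} by these local quantities.

\section{Main results}\label{sec:results}

\subsection{Adaptive excess risk with near-linearly many queries (Section~\ref{sec:upper})}

\begin{theorem}[Informal]\label{thm:informal}
Let $k$ be a multiple of four and let $\tau\in(0,1]$. After $\tilde O(n+\tau^{-2})$ calls to $\Or_k$, where $\tilde O$ hides logarithmic factors in $k$ and $1/\tau$, a learner can output $\hat f\in\F$ and $\hat p\in\Delta_\F$ such that
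\[
\err(\hat f,\F;u^*)\le2\,\UC+\min\Bigl\{\frac2k,\ \omega_{k,\tau}\Bigr\}\cdot e_n,
\qquad
\err(\hat p,\F;u^*)\le2\,\UC+\MM_{k,\tau}.
\]
\end{theorem}

Keeping only $2/k$ in the minimum gives~\eqref{eq:old}. The local radius is often much smaller. Proposition~\ref{prop:mesh} shows that $\omega_{k,\tau}\le8\rho/k+12\tau$, where $\rho$ is the length of the longest subinterval of $[0,1]$ that contains no signed sum of at most $k/4$ normalized gaps. This has two consequences.
\begin{itemize}
\item For every fixed distribution and utility, the coefficient of $e_n$ is $o(1/k)$. The number of queries is still $O(n\log k)$ once $n\ge k^2\log^5k$ (Corollary~\ref{cor:littleo}).
\item If the law of the gap is not singular, then at a fixed, sufficiently large order the coefficient is $O(n^{-1/2})$, with $O(n\log n)$ queries (Corollary~\ref{cor:density}). For uniformly distributed gaps, $k=4$ suffices. On that same distribution the excess risk of Comptron can stay at $1/(16k)$ as $n\to\infty$.
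\end{itemize}

\subsection{The cost of exact instance-optimality (Section~\ref{sec:exact})}

For fixed $k\ge4$, attaining $\MM_{k,0}$ on all instances takes $\Theta(n^{\lceil k/2\rceil})$ queries. The upper bound follows from classical sorting results (Proposition~\ref{prop:exact}). The lower bound rules out approximate versions of the guarantee as well. With fewer queries, the risk is at least a constant $c_k>0$ on some instance with $\MM_{k,0}=0$ (Theorem~\ref{thm:lower}). The same construction shows that the term $\tau^{-2}$ in Theorem~\ref{thm:informal} cannot be replaced by $\tau^{-\gamma}$ for any $\gamma<1$. We do not determine the best exponent between $1$ and $2$.

\section{Adaptive decision-making with $k$-comparisons}\label{sec:upper}

In this section $k$ is a positive multiple of four and $N\ge2$ is a power of two.

\subsection{Eliciting comparisons through representatives}

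We approximate every form of order $k/4$ from above by one of $N$ representatives. A form of order $k$ is then approximated by a sum of four representatives, and one sort reveals the signs of all such sums. This adapts list trimming from approximation schemes for subset sum~\cite{IK75} and the meet-in-the-middle method~\cite{HS74}. In our setting the numbers to be trimmed are unknown, and in general they cannot be estimated to the required accuracy. The approximation must therefore hold for all utilities consistent with the answers at once.

\begin{algo}[$\mathsf{Trim}(L)$, for $L\subseteq\Q_j$ with $4j\le k$]\label{alg:trim}
Start with the single block $L$. In each of $\log_2N$ rounds, process every block as follows.
\begin{enumerate}
\item By linear scans, find forms $w^-$ and $w^+$ of smallest and largest value in the block.
\item For each $w$ in the block, query $2w-w^--w^+$. Split the block according to the answers, and discard a part if it is empty.
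\end{enumerate}
Finally, find a form of largest value in each block, and output these forms.
\end{algo}

\begin{lemma}[Trimming]\label{lem:trim}
Algorithm~\ref{alg:trim} makes $O(|L|\log N)$ calls to $\Or_k$ and outputs at most $N$ members of $L$. For each $w\in L$ there is an output form $\bar w$ such that
\[
0\le\bar w(u)-w(u)\le2j/N
\]
for every $u\in\U$ that gives the same answers as $u^*$ to these calls.
\end{lemma}

The proof is in Appendix~\ref{app:upper}. Let $J$ be the smallest set that contains $k/4$ and that contains $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$ whenever it contains $j\ge2$. After $t$ halvings only the floor and the ceiling of $k/2^{t+2}$ can occur, so $|J|=O(\log k)$.

\begin{algo}[Elicitation]\label{alg:main}\leavevmode
\begin{enumerate}
\item Query every form in $\Q_1$, and find $a^*\in\Q_1$ of largest value. For each $a\in\Q_1$ with $a(u^*)\ge0$, use binary search to find the least $m\in\{0,\dots,k/2\}$ with $(ma^*-\frac k2a)(u^*)\ge0$.
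\item Set $\A_1=\mathsf{Trim}(\Q_1)$. For the other $j\in J$, in increasing order, set
\[
\A_j=\mathsf{Trim}\bigl(\A_{\lfloor j/2\rfloor}+\A_{\lceil j/2\rceil}\bigr).
\]
\item Let $\mathcal B=\A_{k/4}+\A_{k/4}$. Sort $\mathcal B\cup(-\mathcal B)$ by value, and test adjacent forms for equality.
\end{enumerate}
Output the set $V$ of utilities in $\U$ that are consistent with all the answers.
\end{algo}

Here $\A+\A'$ is the set of pairwise sums. Every query has order at most $k$. Step~1 is essentially Comptron~\cite{BBDS21}, and the adaptivity comes from Steps~2 and~3.

\subsection{Excess-risk upper bounds}

Step~1 identifies an optimal decision $y_i$ for each $x_i$. Let $V_1=\{u\in V:a^*(u)=1\}$. We define a plug-in estimator and a minimax estimator by
\begin{gather}
\hat\ell_i(y)=\sup_{u\in V_1}\bigl(u(x_i,y_i)-u(x_i,y)\bigr),\qquad
\hat f\in\operatorname*{argmin}_{f\in\F}\sum_{i=1}^n\hat\ell_i(f(x_i)),\label{eq:plugin}\\
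\hat p\in\operatorname*{argmin}_{p\in\Delta_\F}\ \sup_{u\in V}\reg(p;u).\label{eq:robust}
\end{gather}

\begin{theorem}[Adaptive excess-risk bound]\label{thm:main}
Let $\tau=2\log_2(k)/N$. Algorithm~\ref{alg:main} makes
\[
O\bigl(n\log k+(n+N^2\log k)\log N\bigr)
\]
calls to $\Or_k$, and its output satisfies $V\subseteq\U_{k,\tau}$. For every sample, utility and class $\F$,
\begin{align}
\err(\hat f,\F;u^*)&\le2\,\UC+\umax\cdot\min\Bigl\{\frac2k,\ \omega_{k,\tau}\Bigr\}\cdot e_n,\label{eq:a}\\
\err(\hat p,\F;u^*)&\le2\,\UC+\umax\cdot\MM_{k,\tau}.\label{eq:b}
\end{align}
\end{theorem}

With $N=2$, the bound~\eqref{eq:a} already contains the Comptron guarantee~\cite[Corollary~1]{BBDS21}, with the same constant. The query count stays at $O(n\log k)$ as long as $N$ is polynomial in $k$ and $N^2\log k\le n$. Within that budget, the tolerance can thus be any fixed inverse power of $k$ when the sample is large.

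The queries do not depend on $\F$. Each $\hat\ell_i(y)$ is the value of a linear program, so $\hat f$ is computed in time polynomial in $n$, $k$ and $N$, plus one cost-sensitive minimization over $\F$. We make no such claim for $\hat p$.

If answers are flipped independently with probability at most $\eta<1/2$, we can take a majority over $O((1-2\eta)^{-2}\log(n_q/\delta))$ repetitions of each of the $n_q$ queries. By Hoeffding's inequality, the conclusions then hold with probability at least $1-\delta$.

\begin{proof}
Since $|\Q_1|\le n|\Y|^2$, Step~1 makes $O(n\log k)$ calls. By Lemma~\ref{lem:trim}, computing $\A_1$ takes $O(n\log N)$ calls, and each of the $O(\log k)$ other sets takes $O(N^2\log N)$. Step~3 sorts at most $2N^2$ forms. This gives the query count.

\medskip\noindent\textbf{The inclusion $V\subseteq\U_{k,\tau}$.}
Put $\epsilon_j=2j(1+\lceil\log_2j\rceil)/N$. We claim that for every $j\in J$ and $q\in\Q_j$ there is $\bar q\in\A_j$ with
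\begin{equation}\label{eq:net}
0\le\bar q(u)-q(u)\le\epsilon_j\qquad\text{for all }u\in V.
\end{equation}
For $j=1$ this is Lemma~\ref{lem:trim}. For $j\ge2$, write $q=q_1+q_2$ with orders $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. Take $\bar q_1,\bar q_2$ from the induction hypothesis, and let $\bar q$ be the representative of $\bar q_1+\bar q_2$ from Lemma~\ref{lem:trim}. The three errors are nonnegative. Since $1+\lceil\log_2\lceil j/2\rceil\rceil=\lceil\log_2j\rceil$, their sum is at most $2j\lceil\log_2j\rceil/N+2j/N=\epsilon_j$. This proves~\eqref{eq:net}.

Now let $q\in\Q_k$ satisfy $q(u^*)\ge0$. Split $q$ into four forms of order $k/4$, and let $\bar q$ be the sum of their representatives. Since $u^*\in V$, the left inequality in~\eqref{eq:net} gives $\bar q(u^*)\ge0$. The form $\bar q$ is the difference of a member of $\mathcal B$ and a member of $-\mathcal B$, so Step~3 determines its sign. Hence $\bar q(u)\ge0$ for all $u\in V$. The right inequality in~\eqref{eq:net} now gives
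\[
q(u)\ge-4\epsilon_{k/4}=-\frac{2k(\lceil\log_2k\rceil-1)}{N}\ge-k\tau .
\]

\medskip\noindent\textbf{The minimax estimator.}
The normalized utility $v$ gives the same answers as $u^*$, so $v\in V$. Therefore
\[
\reg(\hat p;v)\le\min_p\sup_{u\in V}\reg(p;u)\le\MM_{k,\tau}.
\]
Multiplying by $\umax$ and using~\eqref{eq:uc} proves~\eqref{eq:b}.

\medskip\noindent\textbf{The plug-in estimator.}
The algorithm runs identically on all $u\in V$. In particular $a^*(u)=u_{\max}$ on $V$, and $v\in V_1$. Fix $i$ and $y$, let $a(u)=u(x_i,y_i)-u(x_i,y)$, and put $\ell_i(y)=a(v)\ge0$. We record three facts about $u\in V_1$.
\begin{itemize}
\item The binary search places $a(u)$ in $(2(m-1)/k,\,2m/k]$, with the same $m$ for all such $u$.
\item The inclusion above gives $|a(u)-a(v)|\le\omega_{k,\tau}$.
\item If $a(v)=0$, then $a(u)=0$, because both $a$ and $-a$ were queried.
\end{itemize}
With $\kappa=\min\{2/k,\omega_{k,\tau}\}$, it follows that $\ell_i(y)\le\hat\ell_i(y)\le\ell_i(y)+\kappa\,\ind[\ell_i(y)>0]$. Thus
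\[
\sum_i\ell_i(\hat f(x_i))\le\sum_i\hat\ell_i(\hat f(x_i))\le\sum_i\hat\ell_i(\ferm(x_i))\le\sum_i\ell_i(\ferm(x_i))+\kappa ne_n .
\]
This says that $\reg(\hat f;v)\le\kappa e_n$. Multiplying by $\umax$ and using~\eqref{eq:uc} proves~\eqref{eq:a}.
\end{proof}

\subsection{Rates faster than $1/k$}

The finite set $\{q(v):q\in\Q_j\}\cap[0,1]$ contains $0$ and $1$. Let $\rho_j\le1$ be the largest distance between two consecutive elements of this set. It is nonincreasing in $j$.

\begin{proposition}[Bounds on the local radius]\label{prop:mesh}
For every sample, utility and $\tau\ge0$,
\[
\omega_{k,\tau}\le\frac{8\rho_{k/4}}{k}+12\tau .
\]
Moreover, if there is a positive integer $Q\le k/2$ such that $Q\,a(v)\in\Z$ for all $a\in\Q_1$, then $\omega_{k,\tau}\le6\tau$.
\end{proposition}

The learner does not need to know $\rho_{k/4}$ or the forms that make it small. The proposition and the next two corollaries are proved in Appendix~\ref{app:upper}.

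\begin{corollary}[Every fixed instance]\label{cor:littleo}
Fix any utility $u^*$ and any sequence $x_1,x_2,\dots$ of contexts, and let $S$ consist of the first $n$. Let $N$ be the least power of two with $N\ge k\log_2^2k$. Then, as $n,k\to\infty$,
\[
\err(\hat f,\F;u^*)\le2\,\UC+o(1/k)\cdot e_n ,
\]
where the $o(1/k)$ factor does not depend on $\F$. The number of queries is $O(n\log k+k^2\log^6k)$.
\end{corollary}

The convergence cannot be uniform over instances, because of the minimax lower bound in~\cite[Theorem~3]{BBDS21}. That bound uses a different instance for each $k$, and the corollary shows that this is unavoidable.

\begin{corollary}[Consistency at a fixed order]\label{cor:density}
Let $\Y=\{0,1\}$ and let $S$ be drawn i.i.d.\ from $\D$. Suppose that the law of $G=|u^*(x,1)-u^*(x,0)|$, for $x\sim\D$, has a nonzero absolutely continuous part. Let $N$ be the least power of two with $N\ge\sqrt n$. There is a finite $k_0$, depending only on the law of $G$, with the following property. For each fixed $k\ge k_0$, Algorithm~\ref{alg:main} makes $O(n\log n)$ calls, and with probability at least $1-1/n$,
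\[
\err(\hat f,\F;u^*)\le2\,\UC+O(n^{-1/2})\cdot e_n .
\]
The constants depend only on $k$ and the law of $G$. If $G$ takes values in an interval $[0,b]$ and has a density bounded away from zero there, one can take $k_0=4$.
\end{corollary}

For a class of finite VC dimension, this gives the usual $n^{-1/2}$ agnostic rate in expectation, as if the utility were known. The gain cannot be had from a sharper analysis of Comptron. Appendix~\ref{app:example} gives, for uniformly distributed gaps, a class of two threshold rules on which the excess risk of Comptron converges to $1/(16k)$.

\section{Query complexity of exact instance-optimality}\label{sec:exact}

We now ask what it costs to take $\tau=0$ in~\eqref{eq:b}. In this section $k\ge4$ is any fixed integer, $h=\lfloor k/2\rfloor$, and constants may depend on $k$.

\begin{proposition}\label{prop:exact}
The answers to all queries in $\Q_k$ can be determined with $O(n^{\lceil k/2\rceil})$ calls to $\Or_k$. Consequently, that many calls suffice to output $\hat p$ with $\reg(\hat p;u^*)\le\umax\,\MM_{k,0}$.
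\end{proposition}

This is a routine application of Fredman's sorting theorem~\cite{Fre76}, carried out in Appendix~\ref{app:lower}. The matching lower bound is the main result of this section.

\begin{theorem}[Query lower bound]\label{thm:lower}
Fix $k\ge4$ and $\varepsilon\in(0,1)$. There are $c,C>0$ such that, for every large $n$, there exist a finite set $\X$, a sample $S$ of size $n$ that contains every point of $\X$, and a class $\F$ of two binary rules with the following property. For every randomized learner that makes at most $c\,n^{\lceil k/2\rceil}$ calls to $\Or_k$, there is a utility $u^*$ for which its output $f$ satisfies
\[
\E[\reg(f;u^*)]\ge c,\qquad\text{although}\qquad
\MM_{k,\tau}\le C\,\tau\,n^{(1+\varepsilon)h}\quad\text{for all }\tau\ge0 .
\]
In particular, $\MM_{k,0}=0$.
\end{theorem}

Taking $\D$ to be the empirical distribution of $S$ turns the regret into the excess risk. The obstruction persists if the learner instead receives $\lceil n\log^2n\rceil$ independent draws from this $\D$. The draws carry no information about $u^*$, so the lower bound on the risk is unchanged. On the other hand, with probability tending to one they include every point of $\X$, and the frequencies of the $2k$ points on which our two rules differ are accurate to within $o(1)$. Both $\UC$ and the local minimax risk of the drawn sample at $\tau=0$ then tend to zero.

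For small $\tau>0$, take $n=\lfloor\tau^{-(1-\varepsilon)/h}\rfloor\le\tau^{-1/2}$. The theorem gives $\MM_{k,\tau}\le C\tau^{\varepsilon^2}$, which tends to zero, while risk below $c$ requires $\Omega(\tau^{-(1-\varepsilon)})$ calls. Hence no algorithm achieves~\eqref{eq:b} with $\tilde O(n+\tau^{-\gamma})$ calls for a fixed $\gamma<1$.

The exponent $\lceil k/2\rceil$ is the one in Erickson's lower bound for $k$-SUM~\cite{Eri99}, and we share his strategy of hiding one critical tuple among many. His bound does not imply ours. It concerns the exact detection of a zero sum, whereas a learner loses almost nothing by confusing two nearby utilities. We need utilities that are a constant distance apart and still agree on almost every query. To get them we double a tiny signal repeatedly, while keeping it split into $2k$ masked shares that no query of order $k$ can combine. The use of masked shares is inspired by private circuits~\cite{ISW03}. The constant $c$ comes from a compactness argument, and we do not quantify its dependence on $k$.

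\begin{proof}
For $\Y=\{0,1\}$, queries and regrets depend only on the signed gap $g(x)=u(x,1)-u(x,0)$. Every $g\in[-1,1]^\X$ arises from a utility in $\U$. We identify a query with a vector $q\in\Z^\X$ satisfying $\|q\|_1\le k$, so that $q(u)=\ip qg$. Constants below depend only on $k$ and $\varepsilon$.

\medskip\noindent\textbf{Hidden tuples.}
Let $m=\lfloor n/(8k)\rfloor$ and choose a prime $p\in[km,2km]$. For $z\in\{0,\dots,p-1\}$ put
\[
\xi(z)=\sum_{r=1}^h(z^r\bmod p)\,(hp)^{r-1}\ \in\ [0,(hp)^h).
\]
These integers form a generalized Sidon set (compare~\cite{BC62}):
\begin{equation}\label{eq:sidon}
\text{two multisets of equal size at most $h$ with the same $\xi$-sum are equal.}
\end{equation}
Indeed, adding at most $h$ of them causes no carries in base $hp$. The sum therefore determines the first $h$ power sums modulo $p$. Since $p>h$, Newton's identities determine the multiset.

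Select $km$ distinct values $\xi(z)$ and label them $\xi_{j,i}$, for $j\in[k]$ and $i\in[m]$. By the pigeonhole principle there is an integer $\theta\in[0,k(hp)^h)$ for which
\[
\Keys=\Bigl\{s\in[m]^k:\ \sum_j\xi_{j,s_j}=\theta\Bigr\}
\quad\text{has size}\quad
|\Keys|\ge\frac{m^k}{k(hp)^h}=\Omega(n^{\lceil k/2\rceil}).
\]
For $s\in\Keys$ define
\[
\zeta^s_{j,i}=4k^2(\xi_{j,i}-\theta/k)+2k\,\ind[i\ne s_j].
\]
Then $\sum_j\zeta^s_{j,s_j}=0$ and $|\zeta^s_{j,i}|\le\Xi$, where $\Xi=5k^2(hp)^h=O(n^h)$.

\medskip\noindent\textbf{Contexts.}
Fix real numbers $\lambda,\nu_1,\dots,\nu_{2k-1},\mu_1,\dots,\mu_{k-1}$ that are algebraically independent over the rationals, with $1<\lambda<2^{\varepsilon/(1+\varepsilon)}$. They do not depend on $n$. Set
\[
\nu_{2k}=-\sum_{l<2k}\nu_l,\qquad \mu_k=-\sum_{j<k}\mu_j,\qquad \mu_{k+j}=\nu_j+\nu_{k+j}-\mu_j\quad(j\in[k]).
\]
Thus $\sum_{l\le2k}\nu_l=\sum_{j\le k}\mu_j=\sum_{j\le k}\mu_{k+j}=0$. Let $T$ be the least positive integer with $(2/\lambda)^T\ge\Xi$. Since $2/\lambda>2^{1/(1+\varepsilon)}$,
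\begin{equation}\label{eq:T}
2^T\le2\,\Xi^{1+\varepsilon}=O(n^{(1+\varepsilon)h}).
\end{equation}
The table lists the points of $\X$. It assigns each point a level and defines three functions on $\X$: the \emph{mask} $M$, the \emph{signal} $P$ and the \emph{code} $Z^s$.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{l|l|c|c|c|c}
\text{point}&\text{indices}&\text{level}&M&P&Z^s\\\hline
\pa_{j,i}&j\in[k],\ i\in[m]&0&\mu_j&1&\zeta^s_{j,i}\\
\pa_{k+j,i}&j\in[k],\ i\in[m]&0&\mu_{k+j}&1&-\zeta^s_{j,i}\\
\pb_{t,l}&0\le t\le T,\ l\in[2k]&t&\lambda^t\nu_l&2^t&0\\
\pc_{t,l}&0\le t<T,\ l\in[2k]&t&2\lambda^t\nu_l&2^{t+1}&0\\
\pd_{t,l}&0\le t<T,\ l\in[2k-1]&t&\lambda^t(\lambda-2)(\nu_1+\dots+\nu_l)&0&0
\end{array}
\]
The mask of a point of level $t$ is $\lambda^t$ times a member of a finite set $H$ that does not depend on $n$. The next lemma limits cancellation among masks.

\begin{lemma}\label{lem:gap}
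There is $c_0>0$, depending only on $k$, $\lambda$ and $H$, with the following property. Let $1\le r\le k$, $\beta_i\in H\cup(-H)$ and $t_i\in\Z$. If no nonempty subsum of $\sum_{i=1}^r\beta_i\lambda^{t_i}$ vanishes, then $|\sum_{i=1}^r\beta_i\lambda^{t_i}|\ge c_0\lambda^{\max_it_i}$.
\end{lemma}

\noindent\textbf{Utilities.}
Let $R=(5k/c_0)(2/\lambda)^T$ and $C_1=2+(5k/c_0)\max_{\beta\in H}|\beta|$. For $s\in\Keys$ and $\sigma\in\{-1,+1\}$ define
\[
g_{s,\sigma}=\frac{RM+\sigma P+Z^s}{C_12^T}.
\]
Pointwise we have $|RM|\le(C_1-2)2^T$, $|P|\le2^T$ and $|Z^s|\le\Xi\le2^T$. Hence $g_{s,\sigma}$ takes values in $[-1,1]$.

\begin{lemma}\label{lem:hide}
For every query $q$ there is a set $E_q\subseteq\Keys$ with $|E_q|\le1$ such that the sign of $\ip q{g_{s,\sigma}}$ is the same for all $s\in\Keys\setminus E_q$ and both values of $\sigma$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lower}. We call the oracle answer corresponding to this common sign the \emph{default} answer to $q$.

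\medskip\noindent\textbf{Sample and decision class.}
For large $n$ we have $|\X|=2km+O(T)\le n/2$. Put $\lfloor n/(4k)\rfloor$ copies of each of $\pb_{T,1},\dots,\pb_{T,2k}$ in $S$. Fill the remaining positions with the other points, using each at least once. Each $\pb_{T,l}$ then has the same frequency $\pi\in[\frac1{8k},\frac1{4k}]$.

Let $\F=\{f_{-1},f_{+1}\}$, where $f_{-1}=0$ and $f_{+1}$ is the indicator of these $2k$ points. For a utility $u$ with signed gap $g$, write $Y_t(g)=\sum_lg(\pb_{t,l})$. Then
\begin{equation}\label{eq:decision}
\hat U_n(f_{+1};u)-\hat U_n(f_{-1};u)=\pi\,Y_T(g).
\end{equation}
Since $Y_T(g_{s,\sigma})=2k\sigma/C_1$, the rule $f_{-\sigma}$ has regret at least $1/(4C_1)$ under $g_{s,\sigma}$.

\medskip\noindent\textbf{The local minimax risk is small.}
Let $u^*$ have signed gap $g_{s,\sigma}$. By the table, the following forms of order at most four vanish at $g=g_{s,\sigma}$:
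\begin{gather}
g(\pa_{j,i})+g(\pa_{k+j,i})-g(\pb_{0,j})-g(\pb_{0,k+j}),\label{eq:i1}\\
g(\pc_{t,l})-2g(\pb_{t,l}),\qquad
g(\pb_{t+1,l})-g(\pc_{t,l})-g(\pd_{t,l})+g(\pd_{t,l-1}).\label{eq:i2}
\end{gather}
Terms involving $\pd_{t,0}$ or $\pd_{t,2k}$ are omitted. In addition, the two forms of order $k$
\begin{equation}\label{eq:keys}
\sigma\sum_{j=1}^kg(\pa_{j,s_j})\qquad\text{and}\qquad\sigma\sum_{j=1}^kg(\pa_{k+j,s_j})
\end{equation}
both equal $k/(C_12^T)>0$ at $g=g_{s,\sigma}$.

Now let $g$ be the signed gap of any $u\in\U_{k,\tau}$. The forms~\eqref{eq:i1} and~\eqref{eq:i2} are at most $k\tau$ in absolute value at $g$, and the forms~\eqref{eq:keys} are at least $-k\tau$. Add the latter two and use~\eqref{eq:i1} with $i=s_j$ for each $j$. This gives
\[
\sigma Y_0(g)\ge-(k+2)k\tau\ge-2k^2\tau .
\]
When the forms~\eqref{eq:i2} are summed over $l$, the $\pc$-terms cancel and the $\pd$-terms telescope. Hence $|Y_{t+1}(g)-2Y_t(g)|\le4k^2\tau$, and iterating gives $\sigma Y_T(g)\ge-6k^22^T\tau$. By~\eqref{eq:decision}, $\reg(f_\sigma;u)\le2k\,2^T\tau$. Together with~\eqref{eq:T}, this proves the bound on $\MM_{k,\tau}$.

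\medskip\noindent\textbf{Few queries give large risk.}
Consider a learner that makes at most $|\Keys|/2$ calls, and fix its random bits. Run it on the default answers, stopping it if it exceeds this budget. By Lemma~\ref{lem:hide}, at least half of the tuples $s\in\Keys$ belong to none of the sets $E_q$ for the queries asked. For such an $s$, the runs on $g_{s,+1}$ and $g_{s,-1}$ both coincide with the default run. The output is therefore $f_{-\sigma}$ for one of the two signs.

Averaging over the random bits and over uniform $(s,\sigma)$, the learner outputs $f_{-\sigma}$ with probability at least $1/4$. So for some pair $(s,\sigma)$ its expected regret is at least $1/(16C_1)$. Taking $c$ small enough completes the proof.
\end{proof}

\appendix

\section{Other related work}\label{app:related}

\paragraph{Linear decision trees.}
Kane, Lovett and Moran~\cite[Corollary~1.9]{KLM19} determine the signs of any finite set $L$ of integer linear forms on $\R^d$, with coefficients bounded by $w$, from $O(d\log(dw)\log|L|)$ sign queries to members of $L$ and $L-L$. For even $k$, taking $L=\Q_{k/2}$ shows that $\tilde O(kn)$ calls to $\Or_k$ attain $\MM_{k/2,0}$. This is the strongest guarantee with near-linearly many queries that we know how to read off from earlier work.

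Halving the order can forfeit the entire gain over~\eqref{eq:old}. Take one copy of a context with gap $g_1=1$ and $k$ copies of a context with gap $g_2=1/(k-1)$. Let $\F$ consist of the two rules that are correct on exactly one of the two contexts. The set $\U_{k/2,0}$ contains utilities with gaps $(1,0)$ and $(1,2/k)$, so $\MM_{k/2,0}\ge1/(2k+2)$. On $\U_{k,\tau}$, however, we have $g_1-(k-1)g_2\le k\tau$ and $g_2\ge-\tau$, so $\MM_{k,\tau}\le\tau$.

On the lower-bound side, Erickson~\cite{Eri99} proved that $k$-SUM needs $\Omega(n^{\lceil k/2\rceil})$ linear queries with $k$ variables each. Ailon and Chazelle~\cite{AC05} extended his method using error-correcting codes. Those results allow arbitrary real coefficients, whereas our masking argument uses the bounded integer coefficients of the comparison oracle. Our pigeonhole step over power sums also appears in constructions of locally dense lattices~\cite{BP23}.

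\paragraph{Preference elicitation and measurement.}
Minimizing the worst regret over all utilities consistent with the answers is a standard criterion in preference elicitation~\cite{BPPS06}. The estimator~\eqref{eq:robust} applies this criterion as~\cite{BBDS21} do. What is new is the small set of queries that supports it. The principle that a rich set of objects lets ordinal comparisons determine an additive scale is classical in measurement theory~\cite{KLST71}. Proposition~\ref{prop:mesh} is a quantitative version for comparisons of bounded order. Its proof uses a doubling argument of the kind that Hyers~\cite{Hye41} used for approximately additive functions.

\section{Deferred proofs from Section~\ref{sec:upper}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:trim}}

The scans use queries of order $2j$, and the splits use queries of order $4j\le k$. Each round makes at most $3|L|$ calls and at most doubles the number of blocks. The last step makes at most $|L|$ calls. This gives the query count and the size of the output.

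If $u$ gives the same answers as $u^*$, then the algorithm has the same run on $u$. So in each block $w^-$ and $w^+$ are extreme under $u$, and the block is split at the midpoint of its range of $u$-values. Each part has at most half the range of the block. Initially all values lie in $[-j,j]$, so every final block has range at most $2j/N$. Let $\bar w$ be the output form from the block of $w$. It has the largest $u$-value in that block, which gives both inequalities.\qed

\subsection{Proof of Proposition~\ref{prop:mesh}}

Fix $u\in\U_{k,\tau}$ with $u_{\max}=1$, and put $\delta(q)=q(u)-q(v)$. This is linear in $q$. By symmetry of $\Q_1$, it suffices to bound $|\delta(a)|$ for $a\in\Q_1$ with $a(v)\in[0,1]$.

Choose $a^*,a'\in\Q_1$ with $a^*(v)=1$ and $a'(u)=1$. The form $\frac k2(a^*-a')\in\Q_k$ is nonnegative at $v$, and hence at $u^*$. It follows that $1-2\tau\le a^*(u)\le1$, so
\begin{equation}\label{eq:astar}
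|\delta(a^*)|\le2\tau .
\end{equation}

Let $j=k/4$ and $\rho=\rho_j$. Put $W=\{q\in\Q_j:q(v)\in[0,1]\}$ and $D=\max_{q\in W}|\delta(q)|$. We claim that
\begin{equation}\label{eq:sandwich}
|\delta(w)|\le D+\rho+k\tau\qquad\text{for all }w\in\Q_{3j}\text{ with }w(v)\in[0,1].
\end{equation}
By the definition of $\rho$, there are $q^-,q^+\in W$ such that $q^+-w$ and $w-q^-$ both have $v$-value in $[0,\rho]$. These two forms belong to $\Q_k$, so their $u$-values are at least $-k\tau$. Hence $\delta(q^+-w)$ and $\delta(w-q^-)$ are both at least $-\rho-k\tau$. This gives~\eqref{eq:sandwich}.

Let $q\in W$ attain $D$, and choose $b\in\{0,1\}$ with $2q(v)-b\in[0,1]$. The form $w=2q-ba^*$ has order at most $2j+1\le3j$. By~\eqref{eq:astar} and~\eqref{eq:sandwich}, we get $2D\le D+\rho+k\tau+2\tau$. Thus $D\le\rho+(k+2)\tau$.

Next, given $a$, apply~\eqref{eq:sandwich} to $w=ja-ba^*$ with $b=\lfloor ja(v)\rfloor\le j$. This gives
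\[
j|\delta(a)|\le D+\rho+k\tau+2j\tau\le2\rho+(2k+2+2j)\tau .
\]
Dividing by $j=k/4$ yields $|\delta(a)|\le8\rho/k+(10+8/k)\tau\le8\rho/k+12\tau$.

For the second statement, let $r$ be the largest multiple of $Q$ that is at most $k/2$. Then $r\ge k/4$, and $b=ra(v)$ is an integer in $[0,r]$. The form $w=ra-ba^*\in\Q_k$ vanishes at $v$, so $|\delta(w)|\le k\tau$. By~\eqref{eq:astar}, $|\delta(a)|\le(k\tau+2r\tau)/r\le6\tau$.\qed

\subsection{Proof of Corollary~\ref{cor:littleo}}

The query count follows from Theorem~\ref{thm:main}. Our choice of $N$ gives $k\tau\le2/\log_2k\to0$. By~\eqref{eq:a}, it suffices to show that $k\,\umax\,\omega_{k,\tau}\to0$.

Let $\Gamma$ be the additive subgroup of $\R$ generated by all the numbers $u^*(x_i,y)-u^*(x_i,y')$, for $i\ge1$. If $\Gamma=\{0\}$, then all regrets vanish. Otherwise $\Gamma$ is either infinite cyclic or dense.

Suppose that $\Gamma=\gamma\Z$ with $\gamma>0$. For large $n$, the number $Q=\umax/\gamma$ is a positive integer no larger than $1/\gamma$, and $Q\,a(v)\in\Z$ for all $a\in\Q_1$. Proposition~\ref{prop:mesh} gives $\omega_{k,\tau}\le6\tau$ once $k\ge2/\gamma$.

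Suppose that $\Gamma$ is dense, and fix $\epsilon>0$. Some form $q$, of finite order and on finitely many of the contexts, has $0<q(u^*)<\epsilon$. For all large $n$ and $k$, the integer multiples $rq$ with $0\le r\le1/q(u^*)$ belong to $\Q_{k/4}$. Hence $\umax\rho_{k/4}\le\epsilon$, and Proposition~\ref{prop:mesh} gives $k\,\umax\,\omega_{k,\tau}\le8\epsilon+12k\tau$. Since $\epsilon$ was arbitrary, the claim follows.\qed

\subsection{Proof of Corollary~\ref{cor:density}}

The law of $G$ dominates $\phi(t)\,dt$ for some bounded nonnegative $\phi$ with positive integral. The law of the difference of two independent copies therefore dominates $\psi(t)\,dt$, where $\psi(t)=\int\phi(z)\phi(z+t)\,dz$. Since $\phi\in L^2$, the function $\psi$ is continuous, and $\psi(0)>0$. So there are an integer $r\ge1$ and a constant $c>0$ with $\psi\ge c$ on $[0,1/r]$. Set $k_0=8r$.

Let $G_i$ be the gap at $x_i$. The $\lfloor n/2\rfloor$ variables $r(G_{2i}-G_{2i-1})$ are independent. Each is the value at $u^*$ of a form in $\Q_{2r}\subseteq\Q_{k/4}$, and its law dominates $(c/r)\,dt$ on $[0,1]$.

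Let $\ell=C\log(n)/n$ for a large constant $C$. We may assume that $n$ is large, since smaller $n$ are absorbed in the constants. Divide $[0,1]$ into at most $n$ intervals with lengths in $[\ell,2\ell]$. A given interval contains none of the variables with probability at most $\exp(-c\ell\lfloor n/2\rfloor/r)\le n^{-2}$. With probability at least $1-1/n$ every interval contains one, and then $\umax\rho_{k/4}\le4\ell$. Proposition~\ref{prop:mesh} now gives
\[
\umax\,\omega_{k,\tau}\le\frac{32\ell}{k}+\frac{24\log_2k}{\sqrt n}=O(n^{-1/2}).
\]
The risk bound and the query count follow from Theorem~\ref{thm:main}. For the last statement, apply the same covering argument on $[0,b]$ to the variables $G_i$ themselves, which are values of forms in $\Q_1$.\qed

\subsection{Comptron on uniformly distributed gaps}\label{app:example}

Let $k\ge4$ be a power of two. Let $x$ be uniform on $[0,1]$, with $u^*(x,1)=x$ and $u^*(x,0)=0$. Let $\F$ consist of $f_1=\ind[x>1/2]$ and $f_2=\ind[x<b]$, where $b=(\frac34-\frac1{8k})^{1/2}>0.84$. Relative to always deciding $1$, the rule $f_1$ loses $\frac18$ in expected utility, and $f_2$ loses $\frac{1-b^2}2=\frac18+\frac1{16k}$.

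Almost surely, Comptron rounds every gap up to the next multiple of $2\umax/k$, and $\umax\to1$ as $n\to\infty$. Its estimate of the loss of $f_1$ therefore converges to $\frac18+\frac1{2k}$. Its estimate for $f_2$ converges to at most
\[
\frac18+\frac1{16k}+\frac{2(1-b)}k<\frac18+\frac{0.39}k .
\]
So it eventually selects $f_2$, whose excess risk is $1/(16k)$.

\section{Deferred proofs from Section~\ref{sec:exact}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:exact}}

We use two known facts. First, if the order of $r$ items is known to lie in a set $\Pi$ of linear orders, then it can be found with at most $2r+\log_2|\Pi|$ comparisons~\cite{Fre76}. Second, $r$ linear forms on $\R^d$ have at most $(2er)^d$ sign patterns~\cite[Lemma~2.1]{KLM19}.

Order the $r=|\Q_h|=O(n^h)$ forms in $\Q_h$ by value, breaking ties by a fixed indexing. One call compares two forms in this order. The order is determined by the signs of at most $r^2$ forms in at most $n|\Y|$ variables, so $\log_2|\Pi|=O(n\log n)$. Since $h\ge2$, sorting takes $O(n^h)$ calls, and $O(r)$ further calls identify the ties. This determines all signs on $\Q_{2h}=\Q_h-\Q_h$, which settles the case of even $k$.

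If $k=2h+1$, then for each $a\in\Q_1$ we merge the sorted lists $a+\Q_h$ and $\Q_h$, recording ties. Each merge takes $O(n^h)$ calls of order $k$. Together the merges determine all signs on $\Q_k$ with $O(n^{h+1})$ calls.

In both cases the set $V$ of consistent utilities satisfies $v\in V\subseteq\U_{k,0}$. The estimator~\eqref{eq:robust} then has the stated regret.\qed

\subsection{Proof of Lemma~\ref{lem:gap}}

Suppose that no such $c_0$ exists. After dividing by $\lambda^{\max_it_i}$, we obtain a sequence of sums that tend to zero, each with $\max_it_i=0$ and with no vanishing nonempty subsum. Pass to a subsequence on which $r$ and the $\beta_i$ are constant, and on which each $t_i$ is either constant or tends to $-\infty$. At least one exponent is constant, because the maximum is zero. The sums converge to the subsum of the terms with constant exponents. That subsum must vanish, which is a contradiction.\qed

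\subsection{Proof of Lemma~\ref{lem:hide}}

Write $q[x]$ for the coefficient of the point $x$ in $q$. We must determine the sign of
\[
\Phi=R\ip qM+\sigma\ip qP+\ip q{Z^s}.
\]

\paragraph{Queries with $\ip qM=0$.}
For $l\in[2k]$ put
\[
A_l=\sum_iq[\pa_{l,i}],\qquad B_l=\sum_t2^tq[\pb_{t,l}]+\sum_t2^{t+1}q[\pc_{t,l}].
\]
Then $\ip qP=\sum_l(A_l+B_l)$. The number $\ip qM$ is an integer polynomial in our algebraically independent parameters, so that polynomial is identically zero. Substitute $\lambda=2$ in it, which removes the $\pd$-terms. Using the definition of $\mu_{k+j}$, we obtain
\[
\sum_{j=1}^k(A_j-A_{k+j})\mu_j+\sum_{j=1}^k(A_{k+j}+B_j)\nu_j+\sum_{j=1}^k(A_{k+j}+B_{k+j})\nu_{k+j}=0 .
\]
This holds for all vectors $(\mu_1,\dots,\mu_k)$ and $(\nu_1,\dots,\nu_{2k})$ that each sum to zero. Hence there are integers $\gamma$ and $\beta$ such that, for all $j\in[k]$,
\[
A_j-A_{k+j}=\gamma,\qquad A_{k+j}+B_j=A_{k+j}+B_{k+j}=\beta .
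\]
Let $w_{j,i}=q[\pa_{j,i}]-q[\pa_{k+j,i}]$. Then $\|w\|_1\le k$, every row sum $\sum_iw_{j,i}$ equals $\gamma$, and $\ip q{Z^s}=\sum_{j,i}w_{j,i}\zeta^s_{j,i}$.

\medskip\noindent\emph{Case 1: $\gamma=0$.}
Here $A_l+B_l=\beta$ for all $l\in[2k]$. These $2k$ expressions involve disjoint sets of points, and $q$ is supported on at most $k$ points. So $\beta=0$, and hence $\ip qP=0$. This leaves
\[
\Phi=4k^2\sum_{j,i}w_{j,i}\xi_{j,i}+2k\sum_{j,i}w_{j,i}\ind[i\ne s_j].
\]
If $w=0$, then $\Phi=0$ for all $(s,\sigma)$. Otherwise the positive and negative parts of $w$ are distinct multisets of equal size at most $h$. By~\eqref{eq:sidon}, the first term is then at least $4k^2$ in absolute value. The second is at most $2k^2$ in absolute value. So the sign of $\Phi$ does not depend on $(s,\sigma)$, and we take $E_q=\emptyset$.

\medskip\noindent\emph{Case 2: $\gamma\ne0$.}
Each of the $k$ rows of $w$ has a nonzero sum, and $\|q\|_1\le k$. Therefore $|\gamma|=1$, the query is supported on the $\pa$-points, and $w_{j,i}=\gamma\,\ind[i=s'_j]$ for some $s'\in[m]^k$. In particular $|\ip qP|\le k$, and
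\[
\gamma\Phi=4k^2\Bigl(\sum_j\xi_{j,s'_j}-\theta\Bigr)+2k\,\bigl|\{j:s'_j\ne s_j\}\bigr|+\gamma\sigma\ip qP .
\]
If $s'\notin\Keys$, the first term determines the sign, since $4k^2>2k^2+k$. We then take $E_q=\emptyset$. If $s'\in\Keys$, then $\gamma\Phi\ge2k-k>0$ for every $s\ne s'$, and we take $E_q=\{s'\}$.

\medskip
The two cases also show that
\begin{equation}\label{eq:smallsignal}
\|q\|_1\le k\ \text{ and }\ \ip qM=0\quad\Longrightarrow\quad|\ip qP|\le k .
\end{equation}

\paragraph{Queries with $\ip qM\ne0$.}
Write $q$ as a list of at most $k$ signed points. Repeatedly remove nonempty sublists whose signed masks sum to zero, until none remains. This gives $q=q^0+q^1$, where $\|q^0\|_1+\|q^1\|_1\le k$ and $\ip{q^0}M=0$. The remaining list $q^1$ is nonempty, and no nonempty subsum of its signed masks vanishes.

Let $t\le T$ be the highest level of a point in $q^1$, and put $\Lambda=(2/\lambda)^T\lambda^t$. Then $\Lambda\ge2^t$ and $\Lambda\ge\Xi\ge1$. Lemma~\ref{lem:gap} gives
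\[
R\,|\ip qM|\ge Rc_0\lambda^t=5k\Lambda .
\]
On the other hand, applying~\eqref{eq:smallsignal} to $q^0$, we get
\[
|\sigma\ip qP+\ip q{Z^s}|\le|\ip{q^0}P|+|\ip{q^1}P|+k\Xi\le k+k2^{t+1}+k\Xi\le4k\Lambda .
\]
Thus $\Phi$ has the sign of $\ip qM$ for all $(s,\sigma)$, and we take $E_q=\emptyset$.\qed

\end{document}
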